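# Clustering via Centered Matrix Powering: The Optimal Gap under Bounded Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a similarity matrix on $n$ points with $k$ planted clusters, how small a gap between the two edge probabilities can be tolerated? Zhou and Woodruff showed that one squaring clusters a $1-\delta$ fraction of the points when the gap is of order $(k^3/\delta n)^{1/4}$. We lower this to $(k^7/\delta n^3)^{1/8}$, still comparing rows after one squaring, and assuming only that the entries are 8-wise independent. We then determine the best possible gap. For dense matrices with $4t$-wise independent entries and $k\le n^{1/3}$, it is $\Theta\big(kn^{-1/2}(n/k)^{1/(4t)}\big)$. Above this order, a polynomial-time algorithm clusters every point. Below it, no algorithm does appreciably better than guessing.

## 1. INTRODUCTION

In similarity-based clustering we are told which pairs of objects look alike, and we must find the groups responsible. The observations are noisy and seldom fully independent: links on related web pages, for instance, are not placed by separate coin flips. A good guarantee should therefore tolerate a weak signal while assuming little about the noise.

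Zhou and Woodruff [18] proposed squaring the similarity matrix and comparing its rows. Suppose there are $k$ equal clusters, with edge probability $q$ inside clusters and $p$ between them. Their main theorem says that $1-\delta$ of the rows are clustered correctly, with probability at least $1/2$, when

$$q-p>2\sqrt q\,\big(k^3/(\delta n)\big)^{1/4}.\tag{1}$$

Their proof uses only 4-wise independence. We improve the exponent of $n$ in (1), remove $\delta$, and prove a matching lower bound against all algorithms.

The powering algorithm is in Section 2. Section 3 describes the model, earlier work and our results. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2. THE CENTERED POWERING ALGORITHM

Write $M_i$ for row $i$ of a matrix $M$, and $\mathbf 1_T$ for the indicator vector of a set $T$.

**Algorithm 1**

*Input:* a symmetric matrix $\hat A$, an exponent $t$, the probabilities $p<q$, and a lower bound $s$ on the cluster sizes.

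*Output:* a label for each node.

1. Set $B=\hat A-p\mathbf 1\mathbf 1^T$ and compute $B^t$.
2. Set $\epsilon=\frac12(q-p)^{2t}s^{2t-1}$ and $N_i=\{i\}\cup\{l:\langle B^t_i,B^t_l\rangle\ge\epsilon\}$.
3. Order the nodes uniformly at random, and label each $i$ by the first element of $N_i$.

### 2.1 A Connection to Signed Walks

Here is the intuition, for constant $k$, $p$ and $q$. The inner product in step 2 equals $(B^{2t})_{il}$, a signed count of walks from $i$ to $l$. Sharing a cluster adds about $(q-p)^{2t}n^{2t-1}$ to this count, while the noise cancels down to about $n^{t-1/2}$. The two balance at a gap of $n^{-1/2+1/(4t)}$.

Thus larger exponents help. The opposite conclusion in [18] concerns the uncentered matrix, whose top eigenvalue amplifies fluctuations in the degrees.

## 3. PLANTED PARTITIONS WITH BOUNDED INDEPENDENCE

The nodes are partitioned into clusters $\Psi_1,\dots,\Psi_k$ with sizes in $[s,\alpha s]$, where $k\ge2$ and $\alpha$ is a constant. Let $\Psi(i)$ be the cluster of $i$. Put $A_{il}=q$ if $\Psi(i)=\Psi(l)$ and $A_{il}=p$ otherwise. The *gap* is $\Delta=q-p>0$.

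An *$r$-wise independent instance* is a random symmetric 0/1 matrix $\hat A$ with mean $A$ in which any $r$ entries on or above the diagonal are independent. The joint law is otherwise arbitrary and may depend on the partition. The fully independent model of [18] is a special case for every $r$.

An algorithm *correctly clusters* a fraction $x$ of the rows if its output and the planted partition induce the same partition on some set of at least $xn$ nodes. Define

$$g_r=\frac{k}{\sqrt n}\Big(\frac nk\Big)^{1/r}.$$

Then (1) reads $\Delta>2\sqrt q\,\delta^{-1/4}g_4$. It can hold only if $k\le n^{1/3}$ and $\delta\ge k/n$.

### 3.1 Related Work

With fully independent entries, spectral and semidefinite methods recover the partition at gap $k\sqrt{q/n}$, up to logarithmic factors [13, 17, 6]. Sharp thresholds for efficient weak recovery, and low-degree evidence of hardness below them, are studied in [7, 4].

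Mukherjee and Zhang [14] reach the spectral bound up to a factor $\log^7n$ by comparing rows of $B^{\log n}$. We take the centering from them. For a fixed exponent, the best bound we know is that of Li, Peng and Zhu [12], who need $t\ge3$ and $\Delta\gtrsim\sqrt q\,g_{2t-2}\log^7n$. Both papers assume full independence.

Alon and Nussboim [2] studied $r$-wise independent random graphs, using the fact that traces of low powers have the same expectation as under full independence. That method bounds the operator norm of the noise by $O(\sqrt{qn}\,n^{1/r})$. Arguments resting on this bound need $\Delta\gtrsim\sqrt q\,k^{1/r}g_r$.

We borrow several other tools.

- Step 3 above is Broder's min-wise hashing [3].
- In Section 4.2, the reweighting comes from robust mean estimation [9], the candidate list from list-decodable learning [5], and the semidefinite constraints from clustering relaxations such as [15].
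- The lower bound plants several indistinguishable solutions, as in [16]. It uses graph matrices [1], polynomial constructions of independent variables [10], an $st$-ordering [11], and Deligne's bound [8].

### 3.2 Our Contribution

**Theorem.** *Fix $t\ge1$, $\alpha>1$ and $\eta\in(0,1)$, and let $r=4t$. There is a constant $C$ such that the following hold.*

*(a) On every $r$-wise independent instance, and for $1/s\le\delta\le1$, Algorithm 1 correctly clusters $1-\delta$ of the rows with probability at least $1-\eta$ if $\Delta\ge C\sqrt q\,\delta^{-1/r}g_r$.*

*(b) On fully independent instances, Algorithm 1 correctly clusters all rows with probability at least $1-1/n$ if $\Delta\ge C(k\sqrt{q/n})^{1-1/(2t)}\log n$.*

*(c) On every $r$-wise independent instance, a polynomial-time algorithm correctly clusters all rows with probability at least $1-\eta$ if*

$$\Delta\ge C\sqrt q\,\frac k{\sqrt n}\max\{n/k,\ n^{2/3}\}^{1/r}.$$

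*For $k\le n^{1/3}$ this is $\Delta\ge C\sqrt q\,g_r$.*

*(d) For each fixed $p\in(0,1)$ there is $c>0$ with the following property. If $n$ is large, $k\le\sqrt n$ and $\Delta\le c\min\{1,g_r\}$, then for every algorithm there is an $(r+1)$-wise independent instance on which it correctly clusters $1/k+\eta$ of the rows with probability at most $\eta$.*

For a single squaring, (a) improves (1) by a factor of order $(n/\delta k)^{1/8}$. For general $t$, we replace the power $1/(2t-2)$ in [12] by $1/(4t)$. The table shows the gaps for constant $p$ and $k\le n^{1/3}$, omitting constants.

| Method | Independence | Gap | Rows correct |
|---|---|---|---|
| Squaring [18] | 4-wise | $k^{3/4}n^{-1/4}\delta^{-1/4}$ | $1-\delta$ |
| Fifth power [12] | full | $k^{7/8}n^{-3/8}\log^7n$ | all |
| Squaring, (a) | 8-wise | $k^{7/8}n^{-3/8}\delta^{-1/8}$ | $1-\delta$ |
| Squaring, (b) | full | $k^{3/4}n^{-3/8}\log n$ | all |
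| (c), optimal by (d) | 4-wise | $k^{3/4}n^{-1/4}$ | all |
| (c), optimal by (d) | 8-wise | $k^{7/8}n^{-3/8}$ | all |

In this range, part (c) beats the operator-norm requirement by the factor $k^{1/r}$. Its algorithm uses convex programming, and powering enters through the analysis.

We do not improve the spectral bound for fully independent entries. Part (d) shows that this bound is unattainable when the order of independence is fixed.

## 4. PERFORMANCE GUARANTEES

Write $B=S+W$, where $S=\Delta\sum_a\mathbf 1_{\Psi_a}\mathbf 1_{\Psi_a}^T$ and $W=\hat A-A$. Put

$$m=2t=r/2,\qquad\lambda=\Delta s,\qquad w=\sqrt{qn},\qquad\rho=\lambda/w.$$

Since $n/(\alpha k)\le s\le n/k$,

$$\rho\ge\frac{\Delta\sqrt n}{\alpha k\sqrt q}.\tag{2}$$

Each of the hypotheses in (a)–(c) gives $\rho\ge1$. Hence $w^2\ge qs\ge\lambda\ge w$, so $w\ge1$ and $qs\ge1$. In Sections 4.1 and 4.2, implied constants depend only on $t,\alpha,\eta$, and $C$ is chosen last.

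### 4.1 Analysis of Powering

The entry $(S^m)_{il}$ is at least $\lambda^m/s=2\epsilon$ within a cluster and is zero across clusters. The difference $B^m-S^m$ is a sum of $2^m-1$ *words*: products of $m$ factors from $\{S,W\}$ containing at least one $W$. Therefore

$$l\in N_i\triangle\Psi(i)\ \Longrightarrow\ l\ne i\text{ and }|E_{il}|\ge2^{-m}\epsilon\text{ for some word }E.\tag{3}$$

The next lemma controls the words. It is proved in Appendix A.

**Lemma 1.** *There is $c_0=c_0(m,\alpha)$ such that the following hold for all integers $\ell\ge1$. Each bound assumes independence of order equal to the degree in $W$ of its left side.*

1. *If $E$ has $j$ factors $W$, with $1\le j<m$, then $\sum_l\mathbf E\,E_{il}^{2\ell}\le s\big(c_0(\ell w)^j\lambda^{m-j}/s\big)^{2\ell}$.*
2. *$\mathbf E\|W^m_i\|^2\le c_0w^{2m}$.*
3. *If $i\ne l$, then $\mathbf E\,(W^m)_{il}^{2\ell}\le q\,(c_0\ell^mw^{m-1})^{2\ell}$.*
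4. *$\operatorname{Var}(W^m)_{ii}\le c_0w^{2m-2}$.*

**Theorem 2.** *Parts (a) and (b) hold.*

*Proof.* (a) Apply Markov's inequality to each word in (3). For a word with $j<m$ factors $W$, use Lemma 1(1) with $\ell=\lfloor m/j\rfloor$, so that $m\le2\ell j\le r$. For $W^m$, use Lemma 1(2). This gives

$$\mathbf E|N_i\triangle\Psi(i)|/s=O(\rho^{-m}+s\rho^{-r}).$$

By (2), $\rho^r\ge(C/\alpha)^rs/\delta$. Also $\sqrt{\delta/s}\le\delta$. So the right side is at most $\eta\delta$ for large $C$.

Call $i$ good if its label is the first element of $\Psi(i)$. The good nodes are correctly clustered. A node is good whenever the first element of $N_i\cup\Psi(i)$ lies in both sets. Given $\hat A$, this fails with probability at most $|N_i\triangle\Psi(i)|/s$. The expected number of bad nodes is thus at most $\eta\delta n$, and Markov's inequality gives (a).

(b) Let $\xi=k\sqrt{q/n}$. The hypothesis forces $\xi\le1$. We have $\rho\ge(C/\alpha)\xi^{-1/m}\log n$ and $s/w\le1/\xi$. Take $\ell=\lceil\log n\rceil$.

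For $i\ne l$, the probability that $|E_{il}|\ge2^{-m}\epsilon$ is at most $s\,[O((\ell/\rho)^j)]^{2\ell}$ when $j<m$. By Lemma 1(3), it is at most $[O((\ell/\rho)^m/\xi)]^{2\ell}$ when $E=W^m$. Both brackets are $O(1/C)$. A union bound over pairs and words shows that $N_i=\Psi(i)$ for all $i$ with probability at least $1-1/n$. ∎

### 4.2 Clustering Every Row

At the gap in (c), we cannot assume that $\|W\|<\lambda$, so we must allow for false clusters that pass the same tests as true ones. The plan is to show that the noise cannot concentrate enough of them on any group of true clusters to cover that group. A packing program then tells true from false.

Let $P_a$ be the coordinate projection onto $\Psi_a$, let $\langle X,Y\rangle=\operatorname{tr}X^TY$, and set $\gamma=10^{-5}\alpha^{-3}$.

**Lemma 3.** *Under the hypothesis of (c), the following hold with probability at least $1-\eta$.*

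*(N1) $\|W\mathbf 1_{\Psi_a}\|_\infty\le\gamma\lambda$ for all $a$.*

*(N2) Whenever $0\preceq X\preceq\sum_a\tau_aP_a$, $\operatorname{tr}X\le h$ and $\sum_a\tau_a\le h$, we have $\langle W^2,X\rangle\le\gamma^2\lambda^2h$.*

*Proof.* By (2), $\rho^r\ge(C/\alpha)^r\max\{n/k,n^{2/3}\}$.

In the expansion of $\mathbf E(\sum_{l\in\Psi_a}W_{il})^r$, a nonzero term has $u\le m$ distinct indices and is at most $q^u$ in absolute value. So this moment is $O((qs)^m)=O(w^rk^{-m})$. Hence (N1) fails with probability $O(nk^{1-m}\rho^{-r})$, which is at most $\eta/2$ because $m\ge2$.

For (N2), let $D$ be the diagonal part of $\mathbf EW^m$, and put

$$d=\|D\|,\qquad R=\sum_aP_aW^mP_a-D.$$

Lemma 1 gives $d=O(w^m)$, $\mathbf E\|W^m\|_F^2=O(nw^r)$, and

$$\mathbf E\|R\|_F^2=O(nsq\,w^{r-2}+nw^{r-2})=O(sw^r).$$

So with probability at least $1-\eta/2$, both $\|W^m\|_F=O(\sqrt n\,w^m)$ and $\|R\|_F=O(\sqrt s\,w^m)$. The rest of the proof is deterministic.

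Fix $X,\tau,h$ with $h>0$. Call $a$ *heavy* if $\tau_a>hn^{-1/3}$. At most $n^{1/3}$ clusters are heavy. Split $I=\Pi_1+\Pi_2+\Pi_3$ into orthogonal projections as follows:

- $\Pi_1$ is the sum of $P_a$ over clusters that are not heavy.
- $\Pi_3$ projects onto the eigenvectors of the blocks $P_aW^mP_a$, for heavy $a$, with eigenvalue above $2d$.
- $\Pi_2$ is the remainder.

Since $W^m\succeq0$, we have $W^m\preceq3\sum_{u=1}^3\Pi_uW^m\Pi_u$. We bound the three terms.

*First term.* The matrix $\Pi_1X\Pi_1$ has norm at most $hn^{-1/3}$ and trace at most $h$. Its Frobenius norm is therefore at most $hn^{-1/6}$, and

$$\langle\Pi_1W^m\Pi_1,X\rangle=O(n^{1/3}w^mh).$$

*Second term.* For any $x$,

$$\|W^t\Pi_2x\|\le\sum_{a\text{ heavy}}\sqrt{2d}\,\|P_ax\|\le\sqrt{2dn^{1/3}}\,\|x\|.$$

So $\langle\Pi_2W^m\Pi_2,X\rangle=O(n^{1/3}w^mh)$ as well.

*Third term.* Let $F=\Pi_3W^m\Pi_3$, with blocks $F_{ab}$, and let $f_a=\|F_{aa}\|_F$. A unit eigenvector $v$ of $P_aW^mP_a$ with eigenvalue $\mu>2d$ has $v^TRv\ge\mu/2$. Hence $\sum_af_a^2\le4\|R\|_F^2$. Writing $G_a=W^t\Pi_3P_a$, we also have

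$$\|F_{ab}\|_F^2=\langle G_aG_a^T,G_bG_b^T\rangle\le f_af_b.$$

Let $\Theta=\sum_a\tau_aP_a$, and restrict to its range, which supports $X$. Then

$$\|\Theta^{1/4}F\Theta^{1/4}\|_F^2\le\Big(\sum_a\sqrt{\tau_a}\,f_a\Big)^2\le4h\|R\|_F^2.$$

Since $X^{1/2}\Theta^{-1}X^{1/2}\preceq I$,

$$\|\Theta^{-1/4}X\Theta^{-1/4}\|_F^2=\operatorname{tr}\big[(\Theta^{-1/2}X)^2\big]\le\operatorname{tr}(X\Theta^{-1}X)\le h.$$

By Cauchy–Schwarz, $\langle F,X\rangle\le2h\|R\|_F$.

Altogether $\langle W^m,X\rangle=O((n^{1/3}+\sqrt s)w^mh)\le(\gamma\lambda)^mh$ for large $C$. Hölder's inequality in an eigenbasis of $W$ gives

$$\langle W^2,X\rangle\le(\operatorname{tr}X)^{1-1/t}\langle W^m,X\rangle^{1/t}\le\gamma^2\lambda^2h.\qquad∎$$

Assume (N1) and (N2) from now on. Applying (N2) to $X=vv^T$, for unit vectors $v$ supported on $\Psi_a$, gives

$$\|WP_a\|\le\gamma\lambda.\tag{4}$$

Call a set $K$ *plausible* if $s\le|K|\le\alpha s$ and the matrix with rows $B_i-\Delta\mathbf 1_K$, $i\in K$, has operator norm at most $\gamma\lambda$ and all column sums in $[-\gamma\lambda,\gamma\lambda]$. This can be tested from the input. True clusters are plausible by (N1) and (4). Any other plausible set is called *false*.

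The procedure $\mathrm{Refine}(T)$ repeats the following two steps $\lceil\log_2n\rceil$ times.

1. With $v_i=B_i-\Delta\mathbf 1_T$, maximize $\sum_ix_i$ over $0\le x\le\mathbf 1_T$ subject to $\sum_ix_iv_iv_i^T\preceq(\lambda/16)^2I$.
2. Replace $T$ by $\{l:(Bx)_l\ge\lambda/2\}$.

**Lemma 4.** *If $K$ is plausible and $|T\triangle K|\le s/(1000\alpha)$, then $\mathrm{Refine}(T)=K$.*

*Proof.* Let $e=|T\triangle K|$. The matrix with rows $v_i$, $i\in K$, has norm at most $\gamma\lambda+\Delta\sqrt{\alpha se}\le\lambda/16$. So $\mathbf 1_{T\cap K}$ is feasible, and $z=x-\mathbf 1_K$ satisfies $\|z\|_1\le2e$.

Since $|z|\le x+\mathbf 1_K$, every unit vector $u$ satisfies

$$\Big(\sum_iz_i\langle v_i,u\rangle\Big)^2\le\|z\|_1\sum_i|z_i|\langle v_i,u\rangle^2\le4e(\lambda/16)^2.$$

Now

$$Bx=B\mathbf 1_K+\Delta\Big(\sum_iz_i\Big)\mathbf 1_T+\sum_iz_iv_i.$$

The first two terms together are within $\lambda/4$ of $\Delta|K|\mathbf 1_K$ in every coordinate. A node is therefore misplaced only where the last term has magnitude at least $\lambda/4$. There are at most $e/4$ such nodes, so each repetition divides the error by four. ∎

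**Lemma 5.** *If $T$ is false and $u_T=\mathbf 1_T/\sqrt{|T|}$, then $\|Wu_T\|\ge\lambda/2$.*

*Proof.* Let $K$ be a true cluster. Lemma 4 gives $\mathrm{Refine}(T)=T\neq K$, and hence also $|T\triangle K|>s/(1000\alpha)$. Subtracting the two matrices in the definition of plausibility, on the rows $T\cap K$, gives

$$\Delta\sqrt{|T\cap K|\,|T\triangle K|}\le2\gamma\lambda.$$

Thus $|T\cap K|\le s/4$ for every true $K$, and so $u_T^TSu_T\le\lambda/4$. Plausibility gives $u_T^TBu_T\ge(1-\gamma)\lambda$. Therefore $u_T^TWu_T\ge\lambda/2$. ∎

**Algorithm 2**

Let $Q$ project onto the eigenvectors of $B$ with eigenvalue at least $\lambda/2$. Start with an empty list $\mathcal L$ of sets, and repeat the following at most $k+1$ times.

1. Choose $z_T\ge0$ for $T\in\mathcal L$ to minimize $\|y\|_1$ subject to $y=\mathbf 1-\sum_Tz_T\mathbf 1_T\ge0$. If $y=0$, output the sets of positive weight and stop.
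2. Minimize $\|X\mathbf 1-y\|_1$ over $X\succeq0$ subject to
$$0\le X_{il}\le1/s,\quad X\mathbf 1\le\mathbf 1,\quad\operatorname{tr}X\le2\|y\|_1/s,\quad(BX)_{ii}\ge(1-\gamma)\Delta(X\mathbf 1)_i.$$
3. For each $i$, run Refine on $\{l:(QX_i)_l\ge1/(2\alpha s)\}$. Add the result to $\mathcal L$ if it is plausible and new.

**Theorem 6.** *Under (N1) and (N2), Algorithm 2 outputs the planted partition. Hence (c) holds.*

*Proof.* Suppose that $j$ true clusters are missing from $\mathcal L$, and let $U$ be their union. We show that the algorithm stops correctly if $j=0$, and otherwise finds a missing cluster.

*Step 1 locates $U$.* Giving weight one to the listed true clusters is feasible, so $\|y\|_1\le|U|$. Put $\tau_a=1-z_{\Psi_a}$, where unlisted sets have weight zero. With sums over the false sets in $\mathcal L$, define

$$z=\sum z_T,\qquad f=\sum z_T\mathbf 1_T,\qquad X_0=\sum z_Tu_Tu_T^T.$$

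Then $y+f=\sum_a\tau_a\mathbf 1_{\Psi_a}$. It follows that

$$X_0\preceq\operatorname{diag}(f)\preceq\sum_a\tau_aP_a,\qquad\operatorname{tr}X_0=z,\qquad\sum_a\tau_a\le\alpha(j+z).$$

Lemma 5 and (N2) give $z/4\le\gamma^2\alpha(j+z)$, so $z\le8\alpha\gamma^2j$.

If $j=0$, then $y=0$ and $z=0$, and the output is correct. Suppose $j\ge1$. From $y\ge\mathbf 1_U-f$ and $\|y\|_1\le|U|$ we get

$$\|y-\mathbf 1_U\|_1\le2\|f\|_1\le16\alpha^2\gamma^2js\le\gamma|U|.$$

In particular, the algorithm does not stop.

*Step 2 finds a row concentrated on a missing cluster.* The matrix $\sum_{\Psi_a\subseteq U}u_{\Psi_a}u_{\Psi_a}^T$ is feasible, by (N1) and the last display. Its vector of row sums is $\mathbf 1_U$. So the optimum satisfies $\|X\mathbf 1-\mathbf 1_U\|_1\le2\gamma|U|$.

Since $X$ is symmetric and nonnegative with row sums at most one, $X\preceq I$. Let $P_U$ be the coordinate projection onto $U$. Applying (N2) to $P_UXP_U$ with $h=2|U|/s$ yields

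$$|\operatorname{tr}(P_UWX)|\le(\operatorname{tr}X)^{1/2}\langle W^2,P_UXP_U\rangle^{1/2}\le2\gamma\Delta|U|.$$

Sum the last constraint of step 2 over $i\in U$ and divide by $\Delta$:

$$\sum_{i\in U}\sum_{l\in\Psi(i)}X_{il}\ge(1-\gamma)(1-2\gamma)|U|-2\gamma|U|\ge(1-5\gamma)|U|.$$

Thus for some $i\in U$, the row $X_i$ has mass $\mu\ge1-5\gamma$ on $K=\Psi(i)$.

*Step 3 recovers $K$.* Write $X_i=\mu u+v+v'$. Here $u=\mathbf 1_K/|K|$, the vector $v$ is supported on $K$ and sums to zero, and $v'$ vanishes on $K$. The constraints give $\|u\|,\|v\|\le s^{-1/2}$ and $\|v'\|^2\le5\gamma/s$.

By (4), both $Bv=Wv$ and $(B-\Delta|K|I)u=Wu$ have norm at most $\gamma\lambda/\sqrt s$. So $\|Qv\|$ and $\|u-Qu\|$ are at most $2\gamma/\sqrt s$, and

$$\|QX_i-u\|\le(9\gamma+\sqrt{5\gamma})/\sqrt s\le3\sqrt{\gamma/s}.$$

The set passed to Refine therefore differs from $K$ in at most $36\alpha^2\gamma s\le s/(1000\alpha)$ nodes. By Lemma 4, $K$ is added to the list.

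The list has at most $n(k+1)$ members, so all programs have polynomial size. The estimates leave room for inverse-polynomial error in solving the semidefinite programs. ∎

### 4.3 Optimality of the Gap

We plant several partitions symmetrically. We then add noise that makes all but any one of them invisible to moments of low order.

The joint cumulant of bounded variables $X_1,\dots,X_u$ is

$$\kappa(X_1,\dots,X_u)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbf E\prod_{i\in I}X_i,\tag{5}$$

where $\pi$ ranges over set partitions. Cumulants are multilinear and add over independent sums. They vanish when the variables split into two nonempty independent families. Each joint moment is a sum, over set partitions, of products of cumulants.

Here a *graph* $F$ is a nonempty set of edges without loops. Its endpoints form $V(F)$, and $v(F)=|V(F)|$. For a random symmetric matrix $Z$, let $\kappa_F(Z)$ be the joint cumulant of $(Z_e)_{e\in F}$. A *cover* of $F$ is a pair of nonempty subsets $F',F''$, possibly overlapping, with union $F$. Set

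$$b(F)=\max_{\text{covers}}|V(F')\triangle V(F'')|.$$

**Lemma 7.** *For every $r\ge2$ there is $c_1>0$ such that the following holds for large $n$. For graphs with $|F|\le r$, let $a_F$ be real numbers depending only on the isomorphism type of $F$, with $|a_F|\le c_1n^{-b(F)/2}$. Then some random symmetric $n\times n$ matrix $Z$ with entries in $[-1,1]$ has $\kappa_F(Z)=a_F$ for all these $F$.*

The proof is in Appendix B.

**Theorem 8.** *Part (d) holds, with $s=n/(k\sqrt\alpha)$, for every fixed even $r\ge2$.*

*Proof.* Let $L=\lceil4/\eta^3\rceil$, $\beta=\min\{p,1-p\}$ and $x=4\Delta/\beta$. Then $x\le c'\min\{1,g_r\}$, where $c'=4c/\beta$ is as small as we wish. Draw independent uniform labelings $y^1,\dots,y^L\in[k]^n$. Let $Y^a_{il}$ be the indicator of $y^a_i=y^a_l$.

*Cancelling the extra partitions.* We check that Lemma 7 applies to

$$a_F=-(L-1)x^{|F|}\kappa_F(Y^1).$$

For a single edge, $b(F)=0$ and $|a_F|\le Lc'$.

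Let $|F|\ge2$. If the two parts of some cover share at most one vertex, their variables are independent by symmetry of the labels, and $a_F=0$. Otherwise $F$ is connected and has minimum degree at least two. Writing $v=v(F)$, we then have $b(F)\le v-2$ and $v\le|F|\le r$.

For $I\subseteq F$, the moment $\mathbf E\prod_{e\in I}Y^1_e$ is $k^{-\operatorname{rk}I}$, where $\operatorname{rk}I$ is the size of a spanning forest. The ranks of the parts of any partition of $F$ sum to at least $v-1$. So (5) gives $|\kappa_F(Y^1)|=O_r(k^{1-v})$. Finally,

$$x^{|F|}k^{1-v}\le c'g_r^vk^{1-v}=c'kn^{-v/2}(n/k)^{v/r}\le c'n^{1-v/2}\le c'n^{-b(F)/2}.$$

Take $Z$ from Lemma 7, independent of the labelings, and put

$$G=\Delta\sum_{a\ge2}Y^a+\tfrac\beta4Z.$$

Then $\kappa_F(G)=0$ for $|F|\le r$. Let $G'$ be a copy of $G$ independent of everything so far. Since $\kappa_F(G-G')=(1+(-1)^{|F|})\kappa_F(G)$ and $r+1$ is odd,

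$$\mathbf E\prod_{e\in F}(G-G')_e=0\qquad\text{for }1\le|F|\le r+1.\tag{6}$$

*The instance.* Set $M=p\mathbf 1\mathbf 1^T+\Delta Y^1+G-G'$. Its entries are within $2L\Delta+\beta/2\le\beta$ of $p$, so they lie in $[0,1]$. Round its entries above the diagonal independently to obtain $\hat A$. Draw the diagonal independently with mean $q$.

Let $A$ be the matrix of expectations for the partition $y^1$. By (6),

$$\mathbf E\Big[\prod_{e\in F}\hat A_e\ \Big|\ y^1\Big]=\prod_{e\in F}A_e\qquad\text{for }|F|\le r+1.$$

For 0/1 variables, this is $(r+1)$-wise independence with mean $A$. On the other hand, the joint law of $(y^1,\dots,y^L,\hat A)$ is symmetric in the $L$ labelings.

*No output fits many labelings.* For an injection $\pi:[k]\to\mathbb N$, let $v_{a,\pi}$ be the array whose $i$th row is $e_{\pi(y^a_i)}-\frac1k\sum_{u\in[k]}e_{\pi(u)}$, where the $e$'s are standard basis vectors. Its squared norm is at most $n$.

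For $a\ne a'$, the product $\langle v_{a,\pi},v_{a',\pi'}\rangle$ is a sum of $n$ independent centered terms in $[-1,1]$. It depends on $\pi,\pi'$ only through a partial matching of $[k]$ with $[k]$, and there are at most $(k+1)^k=e^{o(n)}$ of these. By Hoeffding's inequality, with probability $1-o(1)$ all such products are at most $\eta^2n/2$.

Represent an output labeling $\hat y$ by the array $\hat v$ with rows $e_{\hat y_i}$. If it correctly clusters $1/k+\eta$ of the rows for $y^a$, then $\langle\hat v,v_{a,\pi}\rangle\ge\eta n$ for some $\pi$. If this happens for $h$ values of $a$, Cauchy–Schwarz gives

$$h\eta n\le\sqrt n\,\sqrt{hn+h^2\eta^2n/2},$$

so $h\le2/\eta^2$.

By symmetry, any algorithm succeeds for $y^1$ with probability at most $2/(\eta^2L)+o(1)\le\eta/2+o(1)$. By a Chernoff bound, the clusters of $y^1$ have sizes in $[s,\alpha s]$ with probability $1-o(1)$. For some such $y^1$, the conditional success probability is at most $\eta$. ∎

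## 5. FUTURE DIRECTIONS

Our bounds for exact recovery match when $p$ is constant, $k\le n^{1/3}$, and the order of independence is $4t$ or $4t+1$. Sparse matrices and the other orders remain open, as does the necessity of the term $n^{2/3}$ in (c). The hard instances have cluster sizes $(1\pm o(1))n/k$, and we have not made them exactly equal. It would also be useful to attain (c) with matrix multiplications alone.

## APPENDIX

## A. PROOF OF LEMMA 1 (ERROR BOUNDS)

Expand each quantity as a sum over walks with $S$-steps and $W$-steps. An $S$-step stays within a cluster and has weight $\Delta$. The expected product of the $W$-steps vanishes unless each unordered pair they use is used at least twice. If they use $e$ distinct pairs, it is at most $q^e$ in absolute value.

We reveal the vertices one step at a time. Call a $W$-step *fresh* if it reveals a vertex not seen before. A fresh step has at most $n$ choices. Fresh steps use distinct pairs, so if there are $f$ of them, then $f\le e$ and $n^fq^e\le w^{2f}$.

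(1) There are $2\ell$ walks from $i$ with a common endpoint, and $f\le e\le\ell j$. Reveal the first walk forward. In each other walk, single out one $S$-step. Reveal the part before it forward from $i$, and the part after it backward from the endpoint.

Exactly $2\ell(m-j)-(2\ell-1)$ of the $S$-steps reveal a vertex, each with at most $\alpha s$ choices. There are at most $2^{2\ell j}$ ways to select the fresh steps, and every other $W$-step has at most $2\ell m$ choices. The sum is at most

$$(4\ell m)^{2\ell j}\,w^{2\ell j}\,\Delta^{2\ell(m-j)}\,(\alpha s)^{2\ell(m-j)-2\ell+1},$$

which has the required form.

(2) There is one closed walk of length $2m$. Here $f\le m$, so the sum is at most $(4m)^{2m}w^{2m}$.

(3) Regard both $i$ and $l$ as seen, and reveal all $2\ell$ walks forward. The fresh pairs form a forest of two trees, rooted at $i$ and $l$. Every walk must use a pair outside this forest. Hence $e\ge f+1$ and $2f\le2\ell(m-1)$. The sum is at most $q(4\ell m)^{2\ell m}w^{2\ell(m-1)}$.

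(4) The variance is a sum of covariances over two closed walks of length $m$ from $i$. A nonzero term has every pair used at least twice in total, and some pair used by both walks. Its absolute value is at most $2q^e$.

If $f=m$, the pairs form a tree and each is used exactly twice. But a closed walk on a tree uses every edge an even number of times, so the two walks could not share a pair. Thus $f\le m-1$, and the sum is $O(w^{2m-2})$. ∎

## B. PROOF OF LEMMA 7 (PRESCRIBED CUMULANTS)

Implied constants here depend only on $r$. We build a bounded random matrix with one parameter per isomorphism type, and then solve for the parameters.

**Construction.** Choose a prime $N\in[n,2n]$. We work on the vertex set $\mathbb F_N$ and restrict to $n$ vertices at the end. Let $d=r^2$ and $\psi(x)=e^{2\pi\mathrm ix/N}$.

For $1\le a<b\le2r$ with $(a,b)\ne(1,2)$, choose independent uniform polynomials $f_{ab}(x,y)$ of total degree less than $d$. Set

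$$\chi^{ab}_{xy}=\psi\big(x^d+y^d+f_{ab}(x,y)\big)\qquad(x,y\in\mathbb F_N).$$

These *basic variables* are uniform $N$th roots of unity. They are $d$-wise independent, because such polynomials can interpolate arbitrary values at any $d$ points.

Let $\mathcal H$ contain one graph $H$ of each type with at most $r$ edges, labeled so that $V(H)=[v(H)]$ and $\{1,2\}\in H$. For $\theta\in[-1,1]^{\mathcal H}$ define

$$\chi^{12}_{xy}=\sum_{H\in\mathcal H}\theta_HN^{-b(H)/2}\sum_{\substack{\phi:V(H)\to\mathbb F_N\\\phi(1)=x,\ \phi(2)=y}}\ \prod_{\substack{\{a<b\}\in H\\(a,b)\ne(1,2)}}\chi^{ab}_{\phi(a)\phi(b)}.$$

Let $Z(\theta)$ have zero diagonal and, for $x\ne y$, entries

$$Z_{xy}(\theta)=\sum_{a<b}\operatorname{Re}\big(\chi^{ab}_{xy}+\chi^{ab}_{yx}\big).$$

**Boundedness.** Deligne's theorem [8, Théorème 8.4] states the following. Let $f$ have degree $d$ in $u\ge1$ variables over $\mathbb F_N$, with $N\nmid d$. If its degree-$d$ part defines a smooth projective hypersurface, then $|\sum\psi(f)|\le(d-1)^uN^{u/2}$.

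The sum over $\phi$ above has this form, with $u=v(H)-2$. Its degree-$d$ part is $\sum_{a\ge3}\deg_H(a)\phi(a)^d$, which is smooth for $N>d$. When $u=0$ the bound is trivial. Covering $H$ by one edge and by $H$ itself shows that $b(H)\ge v(H)-2$. Hence $|Z_{xy}(\theta)|\le K_0$ always, for a constant $K_0$.

**Expansion.** A moment of at most $r$ entries expands into monomials in at most $d$ basic variables each. We may therefore compute cumulants as if the basic variables were fully independent. In particular, $\kappa_F(Z(\theta))$ depends only on the type of $F$.

Attach $\chi^{ab}_{xy}$ to the edge $\{(a,x),(b,y)\}$ on the vertex set $[2r]\times\mathbb F_N$. By multilinearity, $\kappa_F$ is a sum over $O(1)$ *lifts* $\tilde F$, obtained by choosing one summand of $Z_e$ for each $e\in F$. Distinct edges have distinct lifts. When a cover of $F$ is lifted, a vertex lying on only one side has a lift lying on only that side. Thus $b(\tilde F)\ge b(F)$.

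Suppose $\tilde F$ has $\nu$ edges of type $12$. If $\nu=0$, its variables are independent and centered, and it contributes zero. Otherwise, expand each $\chi^{12}$. A choice of $(H,\phi)$ is a copy of $H$ on the vertices $(a,\phi(a))$. So a term consists of copies $H_1,\dots,H_\nu$, one through each type-$12$ edge of $\tilde F$. Its value is $\prod_i\theta_{H_i}N^{-b(H_i)/2}$ times a bounded cumulant of real parts of monomials.

A nonzero term has two properties.

(i) *Every edge of $\tilde F\cup\bigcup_iH_i$ lies in at least two of the graphs $\tilde F,H_1,\dots,H_\nu$.* For type $12$ this is automatic. For other types, a basic variable occurring in only one monomial makes every product in (5) vanish.

(ii) *The graph $\Gamma$ on $[\nu]$ that joins copies sharing an edge is connected.* Otherwise the monomials split into two independent families.

**Claim.** *If a nonzero term has $h$ vertices outside $V(\tilde F)$, then $2h+b(\tilde F)\le\sum_ib(H_i)$.*

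Take a cover $F',F''$ attaining $b(\tilde F)$. Let $I'$ and $I''$ index the copies that share an edge with $F'$ and $F''$ respectively. Both sets are nonempty by (i), and their union is $[\nu]$. List the graphs in this order:

1. $F'$;
2. the copies in $I'\setminus I''$, by decreasing distance in $\Gamma$ to $I''$;
3. the copies in $I'\cap I''$;
4. the copies in $I''\setminus I'$, by increasing distance in $\Gamma$ to $I'$;
5. $F''$.

By (ii), each $H_i$ shares an edge with an earlier graph and an edge with a later one. By (i), its edges shared with earlier graphs and its edges shared with later graphs form a cover of $H_i$. A vertex making its first or last appearance in $H_i$ lies on exactly one side of this cover. So the copies account for at most $\sum_ib(H_i)$ first and last appearances.

Every vertex appears in at least two graphs of the list. A vertex outside $\tilde F$ has both its first and its last appearance among the copies. A vertex in $V(F')\triangle V(F'')$ has one of them there. This proves the claim.

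There are $O(N^h)$ terms with $h$ outside vertices. By the claim,

$$\Phi_F(\theta):=N^{b(F)/2}\kappa_F(Z(\theta))$$

is a polynomial in $\theta$ of degree at most $r$, with coefficients $O(1)$ and no constant term.

**The linear part.** Let $\Lambda_{FH}$ be the coefficient of $\theta_H$ in $\Phi_F$. When $\nu=1$, property (i) forces $\tilde F=H_1$. So $\Lambda_{FH}\ne0$ only if $F\cong H$ or $v(F)<v(H)$. Hence $\Lambda$ is triangular.

When $\tilde F=H_1$, the cumulant is that of $\operatorname{Re}\chi_1,\dots,\operatorname{Re}\chi_u$ and $\operatorname{Re}(\chi_1\cdots\chi_u)$, for $u=|H|-1$ distinct basic variables. Every proper nonempty subfamily has a product of mean zero. The cumulant therefore equals the full moment, which is $2^{-u}$. At least one such lift exists when $F\cong H$, so $\Lambda_{HH}\ge2^{-r}$.

**Solving for $\theta$.** We conclude that, for some constant $K\ge1$ and in the sup norm,

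$$\|\Lambda^{-1}\|\le K,\qquad\|\Phi(\theta)-\Lambda\theta\|\le K\|\theta\|^2\quad\text{for }\|\theta\|\le1.$$

Put $a'_F=K_0^{|F|}N^{b(F)/2}a_F$. For small $c_1$, we have $\|a'\|\le1/(4K^3)$. The continuous map

$$\theta\mapsto\Lambda^{-1}\big(a'-\Phi(\theta)+\Lambda\theta\big)$$

then sends the cube $\|\theta\|\le1/(2K^2)$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(\theta)=a'$. The matrix $Z(\theta)/K_0$, restricted to $n$ vertices, has entries in $[-1,1]$ and the required cumulants. ∎
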